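# Tie-Tolerant Online Multitask Relative Similarity Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative similarity learning (RSL) fits similarity functions to triplet comparisons. The mistake bound of Hao et al. [2017] for online multi-task RSL is the sum of a task complexity $B$ and a hinge loss. The hinge loss also charges near-ties, that is, triplets that the target orders correctly but narrowly. We show that near-ties can force their algorithm to make $\Omega(\sqrt T)$ mistakes on large-margin triplets in $T$ rounds. We then give a deterministic polynomial-time algorithm that retains the hinge-loss guarantee and, when the target misorders no triplet, makes only $O(UB\log(KT))$ mistakes on large-margin triplets. Here $K$ is the number of tasks and $U$ is the largest complexity of a single task. Misordered triplets cost an additive term. A variant has a bound that is independent of $T$ and logarithmic in the dimension. Lower bounds show that both results are optimal up to the factor $U$, and we give evidence that efficient algorithms must lose some power of $U$.

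## 1 Introduction

In relative similarity learning, a learner sees an anchor and two candidates and decides which candidate is closer to the anchor. Some of these questions are clear. Many others are near-ties, since a bounded similarity function cannot separate all pairs in a large collection by a fixed margin. Errors on near-ties are unavoidable and often harmless. One would like them not to cause errors on clear triplets.

The most relevant work is the OMTRSL algorithm of Hao et al. [2017], which learns $K$ bilinear similarities jointly. Their main theorem bounds its mistakes by $O(B+L)$, where $B$ measures the size and spread of the $K$ target matrices and $L$ is their hinge loss. This leaves three difficulties. First, a near-tie adds up to one to $L$, so the theorem allows a linear number of errors on clear triplets. Second, a better analysis cannot bring this number below $\sqrt T$, as we show. Third, the known ways around $\sqrt T$ need either a bound polynomial in the dimension or a running time exponential in $B$.

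We address these difficulties with Tie-Tolerant OMTRSL (TT-OMTRSL). Suppose that the target misorders no triplet, and let $N$ be the number of near-ties. The algorithm makes $O(UB\log(K(N+B)))$ mistakes on clear triplets, without being told which triplets are clear. Its total number of mistakes is therefore

$$N+O\big(UB\log(K(N+B))\big),$$

compared with $2N+O(B)$ for OMTRSL and $N+O(\sqrt{NB}+B)$ for the multi-task Perceptron. To our knowledge, this is the first polynomial-time bound on clear mistakes that is dimension-free and logarithmic in the horizon, even for a single linear classifier.

Section 2 discusses earlier work. Section 3 presents the algorithms and their analysis. Section 4 evaluates them against other methods and against lower bounds, and Section 5 concludes.

## 2 Related Work

Our result touches two lines of research, which we review in turn.

### 2.1 Online Multi-task Learning

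Cavallanti et al. [2010] coupled Perceptrons through a task interaction matrix. Cesa-Bianchi et al. [2022] extended this to mirror descent and obtained the optimal dependence of the $\sqrt T$ regret on the task variance. Herbster et al. [2020] treated tasks that switch among a few hypotheses. These results bound a total loss and do not separate clear examples from near-ties.

Our algorithm combines many Perceptrons through a potential. Choosing signs so that a potential stays small goes back to Spencer [1977]. The inequality for $\cosh$ of a norm is in the style of Pinelis [1994], and averaging it over a Gaussian parameter is the method of mixtures [Robbins, 1970].

### 2.2 Similarity Learning

Chechik et al. [2010] learned a bilinear similarity with the Passive-Aggressive updates of Crammer et al. [2006]. Hao et al. [2017] added task interaction and label queries.

Learning from preferences without a margin is studied as contextual recommendation, or online inverse linear optimization [Gollapudi et al., 2021; Sakaue et al., 2025; Sakaue, 2026]. That work bounds the sum of the score gaps over all errors, which in turn bounds the number of clear mistakes. However, orthonormal instances with random labels force this sum to be of order $\sqrt{B\min(T,Kd^2)}$ for $d\times d$ matrices. No bound on the summed gaps can therefore give our result.

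Our main step writes a past triplet as a combination of later ones, by the Widrow–Hoff recursion. Deshpande et al. [2018] used this recursion to obtain predictable weights for debiasing least squares. Here the absolute values of its coefficients become Perceptron step sizes.

## 3 Tie-Tolerant Online Multi-Task Relative Similarity Learning (TT-OMTRSL)

### 3.1 Problem Setting

In round $t\in[T]$ the learner receives a task $k_t\in[K]$ and vectors $x_t,x_t^1,x_t^2\in\mathbb R^d$ of norm at most $R$. It predicts $\hat y_t\in\{\pm1\}$ and then sees $y_t\in\{\pm1\}$. The sequence is arbitrary. A *comparator* is any tuple of matrices $M^1,\dots,M^K\in\mathbb R^{d\times d}$. Matrices carry the Frobenius norm and inner product. Put

$$X_t=\frac{x_t(x_t^1-x_t^2)^\top}{2R^2},\qquad W^k=2R^2M^k,\qquad f_t=y_t\langle W^{k_t},X_t\rangle .$$

Then $\|X_t\|\le1$, and $f_t=y_t\,x_t^\top M^{k_t}(x_t^1-x_t^2)$ is the margin of the comparator.

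Triplet $t$ is *clear* if $f_t\ge1$, a *near-tie* if $0\le f_t<1$, and *misordered* if $f_t<0$. The comparator is *consistent* if no triplet is misordered. We write $m$ for the number of mistakes, $m^*$ for the number of mistakes on clear triplets, and $N$ for the number of triplets that are not clear. Thus $m\le N+m^*$.

With $\bar W=\frac1K\sum_kW^k$, define

$$U=\max_k\|W^k\|^2,\qquad V=\sum_k\|W^k-\bar W\|^2,\qquad B=\|\bar W\|^2+V .$$

Note that $U\le(\|\bar W\|+\sqrt V)^2\le2B$. We use two losses:

$$L=\sum_t[1-f_t]_+,\qquad \mathcal E=\sum_t\min\Big\{U[-f_t]_+^2,\ \sqrt U\,[-f_t]_+\Big\}.$$

Near-ties contribute to $L$ but not to $\mathcal E$. Since $|f_t|\le\sqrt U$, a misordered triplet contributes at most $U$ to $\mathcal E$.

For $b\ge0$, let $\kappa=\frac{b+K}{(1+b)K}$. The complexity term of Hao et al. is

$$B_b=\kappa\Big(\sum_k\|W^k\|^2+bV\Big)=\frac{b+K}{1+b}\|\bar W\|^2+\frac{b+K}{K}V .$$

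Hence $B\le B_b$ for every $b$, and $B_K\le2B$. At the best value of their step parameter $C$, their Theorem 1 becomes

$$m\le B_b+2L. \tag{1}$$

**Remark:** The theorem is printed, without proof, with $L$ in place of $2L$. We use the factor 2 given by the analysis of Crammer et al. [2006] for zero initialization, because the printed form fails. Take $K=R=1$, $C=1/4$, $x=T^{-1/2}\sum_{t\le T}e_t$, and the triplets $(x,e_t,-e_t)$, all labeled $-1$. OMTRSL errs in every round, whereas $W=-\frac12\sum_tX_t$ has $B_b+L=3T/4$.

### 3.2 Proposed Method

Let $A=\mathrm{Id}+b(\mathrm{Id}-\mathbf 1\mathbf 1^\top/K)$ be the interaction matrix of OMTRSL. The diagonal entries of $A^{-1}$ equal $\kappa$. We use two feature vectors, both of norm at most one:

$$\xi_t=\kappa^{-1/2}(A^{-1/2}e_{k_t})\otimes X_t,\qquad \psi_t=\tfrac1{\sqrt2}(e_0+e_{k_t})\otimes X_t .$$

The vector $\psi_t$ has a shared block, numbered $0$, and one block for each task.

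The algorithm keeps a multi-task Perceptron vector $\Theta$ and a growing set of *monitors*. A monitor $(I,\eta,s)$ is indexed by an interval $I\subseteq[K]$ of task indices, a step size $\eta\le1$, and the number $s$ of the mistake that created it. It stores:

- a residual $\rho$, the part of that mistaken triplet not yet expressed through later mistakes;
- a weighted Perceptron vector $\theta$;
- a scalar $v$, the sum of its squared weights.

The potential is

$$\Psi=\|\Theta\|^2+\sum_{(I,\eta,s)}\frac{\phi(\theta,v)}{2K^2s^3},\qquad \phi(\theta,v)=\frac1{\sqrt{1+v}}\exp\Big(\frac{\|\theta\|^2}{2(1+v)}\Big).$$

**Algorithm 1 (TT-OMTRSL).** The input is $b\ge0$. Start with $\Theta=0$, $m=0$ and no monitors. In round $t$:

1. For each monitor, set $c=\eta\langle\rho,\psi_t\rangle$ if $k_t\in I$, and $c=0$ otherwise.
2. For $y=\pm1$, let $\Psi(y)$ be the potential that would result from the update
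$$\Theta\leftarrow\Theta+y\xi_t,\qquad \theta\leftarrow\theta+y\frac{|c|}{\sqrt\eta}\psi_t,\qquad v\leftarrow v+\frac{c^2}{\eta},\qquad \rho\leftarrow\rho-c\,\psi_t, \tag{2}$$
where the last three rules apply to every monitor.
3. Predict a label $\hat y_t$ that maximizes $\Psi(y)$.
4. If $\hat y_t=y_t$, change nothing. Otherwise apply (2) with $y=y_t$ and increase $m$ by one. Then create a monitor $(I,2^{-j},m)$ with $(\rho,\theta,v)=(\psi_t,0,0)$ for every interval $I\ni k_t$ and every integer $j\ge0$ with $2^j\le m$.

There are at most $K^2m(1+\log_2m)$ monitors. Each takes $O(Kd^2)$ arithmetic operations and two scalar exponentials per round. Unlike OMTRSL, the algorithm does not predict with a single bilinear form.

### 3.3 Horizon-Free and Active Learning Extensions

The first extension withholds from Algorithm 1 some triplets that cannot be clear. It recognizes them by their leverage, a quantity also used in selective sampling [Cesa-Bianchi et al., 2009].

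**Algorithm 2 (TT-OMTRSL-Finite).** The input is $\bar B\ge1$. Let $D=(K+1)d^2$ and $\epsilon=(24\bar B)^{-3}D^{-2}$. Maintain a copy of Algorithm 1 and a separate Perceptron on the features $\xi_t$, both with $b=K$. Let $\Sigma=\mathrm{Id}+\sum_s\psi_s\psi_s^\top$, summed over the past mistakes of that copy. Give round $t$ to the copy if $\psi_t^\top\Sigma^{-1}\psi_t\ge\epsilon$, and to the Perceptron otherwise.

**Algorithm 3 (TT-OMTRSL-Active).** Predict as in Algorithm 1. Query $y_t$ with a probability $\pi_t\ge\pi>0$, which may depend on the past and on the current triplet. Perform step 4 only after a query.

The query probability $\delta/(\delta+|p_t|)$ of Hao et al., applied to any score with $|p_t|\le1$, is allowed with $\pi=\delta/(1+\delta)$.

### 3.4 Theoretical Analysis

Throughout, $c_0$ is an absolute constant, which we have not optimized.

**Theorem 1.** *On every sequence, and for all comparators simultaneously, Algorithm 1 satisfies*

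$$m\le L+\sqrt{B_b(m+1)},\qquad\text{and hence}\qquad m\le B_b+2L+1. \tag{3}$$

*If $m\ge1$, it also satisfies*

$$m-N\ \le\ m^*\ \le\ c_0\big(UB\ln(2Km)+\mathcal E\big). \tag{4}$$

**Remark:** Inequality (3) recovers (1) up to one mistake, and (4) is the improvement. For a consistent comparator, $\mathcal E=0$ and $L\le N$. With $b=K$, (3) then gives $m\le2N+2B+1$, and (4) gives the bounds in the introduction. Rescaling this comparator shows that, for every $\gamma>0$ at once, at most $c_0UB\gamma^{-4}\ln(2Km)$ mistakes have margin $\gamma$ or more.

**Theorem 2.** *Algorithm 2 uses time per round and memory polynomial in $K,d,\bar B$. It satisfies $m\le4B+2L+1$ for every comparator. For every consistent comparator with $B\le\bar B$, and for every $T$,*

$$m^*=O\big(UB\ln(2Kd\bar B)\big).$$

**Theorem 3.** *For every sequence and comparator fixed in advance, Algorithm 3 satisfies*

$$\mathbb E[m^*]\le\frac{c_0}{\pi}\big(UB\ln(2KT)+\mathcal E\big).$$

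The proofs rest on three lemmas. The state of Algorithm 1 changes only on mistakes, so we number the mistakes $1,\dots,m$ and use $r,s$ for these numbers. Put $\Lambda=\ln(2Km)$.

**Lemma 1.** *If $v\ge0$ and $\|z\|^2\le a$, then $\frac12\sum_{y=\pm1}\phi(\theta+yz,v+a)\le\phi(\theta,v)$.*

*Proof.* For a standard normal $g$, Gaussian integration gives

$$\phi(\theta,v)=\mathbb E\big[\cosh(g\|\theta\|)\,e^{-g^2v/2}\big].$$

Fix $g$. The function $q\mapsto\cosh(g\sqrt q)$ is convex on $[0,\infty)$, since its power series has nonnegative coefficients. Also $\|\theta\pm z\|^2=\|\theta\|^2+\|z\|^2\pm2\langle\theta,z\rangle$. So, for given norms, the average over the two signs is largest when $|\langle\theta,z\rangle|=\|\theta\|\|z\|$. Therefore

$$\tfrac12\sum_y\cosh(g\|\theta+yz\|)\le\cosh(g\|\theta\|)\cosh(g\|z\|)\le\cosh(g\|\theta\|)\,e^{g^2a/2}.$$

Multiply by $e^{-g^2(v+a)/2}$ and take expectations. ∎

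**Lemma 2.** *Fix $I$ and $\eta$. For each existing monitor $(I,\eta,s)$, let $\rho_s$ be its final residual and $c_{sr}$ its coefficient at mistake $r$, with $c_{sr}=0$ for $r\le s$. Then, for all $s$, all $r$ and all vectors $w$ respectively,*

$$\sum_rc_{sr}^2\le\eta,\qquad \sum_sc_{sr}^2\le\eta,\qquad \sum_s\langle w,\rho_s\rangle^2\le\frac{\|w\|^2}{\eta}.$$

*Proof.* Since $\eta\le1$ and $\|\psi_r\|\le1$, each update satisfies

$$\|\rho-c\psi_r\|^2\le\|\rho\|^2-2c^2/\eta+c^2\le\|\rho\|^2-c^2/\eta .$$

The initial residual has norm at most one, so summing gives the first inequality.

Let $\Gamma_r=\eta\sum\rho\rho^\top$, summed over the monitors with this $I$ and $\eta$ just after mistake $r$. We claim that $\Gamma_r\preceq\mathrm{Id}$. This holds for $\Gamma_0=0$, and nothing changes when $k_r\notin I$. If $k_r\in I$, put $G=\eta\psi_r\psi_r^\top$, so that $0\preceq G\preceq\mathrm{Id}$. Every old residual is multiplied by $\mathrm{Id}-G$, and at most one new residual $\psi_r$ is added. By induction,

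$$\Gamma_r\preceq(\mathrm{Id}-G)\Gamma_{r-1}(\mathrm{Id}-G)+G\preceq(\mathrm{Id}-G)^2+G\preceq\mathrm{Id}.$$

The second inequality follows from $\sum_sc_{sr}^2\le\eta\,\psi_r^\top\Gamma_{r-1}\psi_r$. The third follows from $\Gamma_m\preceq\mathrm{Id}$. ∎

**Lemma 3.** *After $m\ge1$ mistakes, $\|\Theta\|^2\le m+1$, and every monitor has $\|\theta\|\le4\sqrt\Lambda$.*

*Proof.* By Lemma 1 and $\|\xi_t\|\le1$, the average of $\Psi(+1)$ and $\Psi(-1)$ is at most $\Psi+1$. On a mistake, $\Psi(y_t)$ is the smaller of the two. So (2) raises $\Psi$ by at most one.

Mistake $s$ creates at most $K^2s$ monitors, each with $\phi=1$. They add at most $1/(2s^2)$ to $\Psi$. Since $\sum_s1/(2s^2)<1$, we get $\Psi\le m+1$.

All terms of $\Psi$ are nonnegative. Hence $\|\Theta\|^2\le m+1$, and every monitor has $\phi\le2K^2m^3(m+1)\le4K^2m^4$. Lemma 2 gives $v\le1$, so

$$\|\theta\|^2\le4\ln\big(4\sqrt2\,K^2m^4\big)\le16\Lambda .\qquad∎$$

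**Proof of Theorem 1.** The vector $u=\sqrt\kappa\sum_k(A^{1/2}e_k)\otimes W^k$ has $\|u\|^2=B_b$ and $y_t\langle u,\xi_t\rangle=f_t$. By Lemma 3,

$$m-L\le\sum_{s=1}^mf_s=\langle u,\Theta\rangle\le\sqrt{B_b(m+1)}\le\frac{B_b+m+1}{2}. \tag{5}$$

This proves (3). For (4) we may assume $U\ge1$, since otherwise no triplet is clear.

*Step 1: grouping the tasks.* Scan the tasks in order, and close the current interval as soon as its sum of $\|W^k-\bar W\|^2$ reaches $U$. Each term is at most $4U$. This partitions $[K]$ into $J\le1+V/U$ intervals, each with sum at most $5U$. In particular, $JU\le U+V\le3B$.

Fix one of these intervals $I$, and let

$$w=\sqrt2\Big(e_0\otimes\bar W+\sum_{k\in I}e_k\otimes(W^k-\bar W)\Big). \tag{6}$$

Then $y_r\langle w,\psi_r\rangle=f_r$ whenever $k_r\in I$. Since $\|\bar W\|^2\le U$, we have $\|w\|^2\le H:=12U$.

*Step 2: choosing the step size.* For each mistake $r$ with $k_r\in I$, write $[-f_r]_+=\alpha_r+\beta_r$. Here $\alpha_r=[-f_r]_+$ if this value is at most $U^{-1/2}$, and $\alpha_r=0$ otherwise. Put $P=\sum_r\alpha_r^2$ and $Q=\sum_r\beta_r$. These mistakes contribute exactly $UP+\sqrt U\,Q$ to $\mathcal E$. Let

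$$Y=\max\{256H\Lambda,\ 64P,\ Q/\sqrt H\},$$

and choose $\eta=2^{-j}$ with $Y\le1/\eta<2Y$. Let $S$ be the set of clear mistakes $s$ with $k_s\in I$ and $s\ge1/\eta$. The monitor $(I,\eta,s)$ exists for every $s\in S$.

*Step 3: one clear mistake.* Fix $s\in S$. By (2), the final state of its monitor satisfies

$$\psi_s=\rho_s+\sum_rc_{sr}\psi_r,\qquad \sqrt\eta\,\theta_s=\sum_r|c_{sr}|\,y_r\psi_r ,$$

where only mistakes with $k_r\in I$ contribute. Take inner products with $w$ and use $|f|=f+2[-f]_+$:

$$\begin{aligned}1\le f_s&\le|\langle w,\rho_s\rangle|+\sum_r|c_{sr}|\,|f_r|\\&=|\langle w,\rho_s\rangle|+\sqrt\eta\,\langle w,\theta_s\rangle+2\sum_r|c_{sr}|\alpha_r+2\sum_r|c_{sr}|\beta_r .\end{aligned}$$

By Lemma 3, the second term is at most $4\sqrt{\eta H\Lambda}\le1/4$. By Cauchy–Schwarz and Lemma 2, the third is at most $2\sqrt{\eta P}\le1/4$. Hence

$$\tfrac12\le|\langle w,\rho_s\rangle|+2\sum_r|c_{sr}|\beta_r . \tag{7}$$

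*Step 4: summation.* Sum (7) over $s\in S$. Cauchy–Schwarz and the last two inequalities of Lemma 2 give

$$\frac{|S|}2\le\sqrt{|S|H/\eta}+2Q\sqrt{|S|\eta}\le3\sqrt{|S|H/\eta},$$

where the last step uses $Q\le\sqrt H/\eta$. Thus $|S|\le36H/\eta$. Fewer than $1/\eta$ mistakes have $s<1/\eta$. So the number of clear mistakes on tasks in $I$ is at most

$$37H/\eta\le74\big(256H^2\Lambda+64HP+\sqrt H\,Q\big)=O\big(U^2\Lambda+UP+\sqrt U\,Q\big).$$

Adding over the $J$ intervals and using $JU\le3B$ proves (4). ∎

**Proof of Theorem 2.** Apply (3) to the rounds given to Algorithm 1. For the separate Perceptron, the squared norm of its vector is at most its number of mistakes, so (5) holds without the $+1$. Adding the two bounds and using $B_K\le2B$ gives $m\le4B+2L+1$.

Let $n$ be the number of mistakes of the copy of Algorithm 1 at any time. Each of them multiplies $\det\Sigma$ by at least $1+\epsilon$, and $\det\Sigma\le(1+n)^D$. Hence

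$$n\epsilon/2\le D\ln(1+n)\le4Dn^{1/4},\qquad\text{so}\qquad n\le(8D/\epsilon)^{4/3}=(48\bar BD)^4 .$$

This bounds the time and memory.

Now let the comparator be consistent with $B\le\bar B$. Take $w$ from (6) with $I=[K]$, so that $\|w\|^2=2B$. Since $0\le f_s\le\sqrt{2B}$, inequality (5) gives

$$w^\top\Sigma w=2B+\sum_{s=1}^nf_s^2\le2B+2B\sqrt{n+1}\le23\bar B\,(D/\epsilon)^{2/3}.$$

A round given to the Perceptron therefore has

$$f_t^2\le(w^\top\Sigma w)(\psi_t^\top\Sigma^{-1}\psi_t)\le23\bar BD^{2/3}\epsilon^{1/3}<1 .$$

So every clear triplet goes to Algorithm 1. Now apply (4) with $\mathcal E=0$ and the bound on $n$. ∎

**Proof of Theorem 3.** The queried rounds form a run of Algorithm 1. By (4), they contain at most $c_0(UB\ln(2KT)+\mathcal E)$ clear mistakes. Whether round $t$ is a clear mistake is determined before its query is drawn. So the expected number of queried clear mistakes is at least $\pi\,\mathbb E[m^*]$. ∎

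## 4 Comparisons and Lower Bounds

We now evaluate the guarantees in terms of mistakes and of computation. In this section $R=1$ and all comparators are consistent.

### 4.1 Comparison Schemes

| Method | Bound on $m^*$ | Time per round |
|---|---|---|
| OMTRSL, by (1) | $B_b+2N$ | polynomial |
| Multi-task Perceptron | $O(\sqrt{BT})$ | polynomial |
| Bounds on summed gaps (Section 2.2) | at best of order $\sqrt{B\min(T,Kd^2)}$ | varies |
| Enumeration (Section 4.2) | $O(B\log T)$ | $T^{O(B)}\,\mathrm{poly}(K,d)$ |
| **Algorithm 1** | $O(UB\log(KT))$ | polynomial |
| **Algorithm 2** | $O(UB\log(2Kd\bar B))$ | polynomial, independent of $T$ |

The first two rows cannot be made logarithmic by a sharper analysis.

**Proposition 1.** *For OMTRSL with any $b$ and $C$, and for the multi-task Perceptron, there is a sequence with $d=4$ and $U=B=2$ on which $m-N=m^*\ge(\sqrt T-1)/2$.*

*Proof.* Use only task 1, and set $W^k=\sqrt2\,e_4e_1^\top$ for all $k$. Let $y$ be the label opposite to the prediction that the algorithm makes at score zero. We present triplets $(e_4,yz,-yz)$ with label $y$, where $z$ is a unit vector in the span of $e_1,e_2,e_3$. The margin of such a triplet is $\sqrt2\,z_1$.

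Let $\omega=(\omega_1,\nu)\in\mathbb R\times\mathbb R^2$ be the first three entries of the fourth row of the learner's matrix for task 1. Initially $\omega=0$. We always choose $z\perp\omega$. Then the score is zero and the learner errs. Its update is $\omega\leftarrow\omega+\tau z$, with the same $\tau>0$ in every round. So finally $\|\omega\|=\tau\sqrt T$.

In the first round take $z=e_1$. Afterwards:

- If $\|\nu\|\ge\omega_1$, take $z=(\|\nu\|,-\omega_1\nu/\|\nu\|)/\|\omega\|$. This triplet is clear, $\omega_1$ increases, and the new $\|\nu\|$ is at most $\max(\|\nu\|,\tau)$.
- Otherwise take $z\perp\omega$ with $z_1=0$. This triplet has margin zero, and the new $\|\nu\|$ is at most $\omega_1+\tau$.

Thus $\|\nu\|\le\omega_1+\tau$ throughout, and $\omega_1\le\tau m^*$. It follows that $\tau\sqrt T\le\tau(2m^*+1)$. ∎

On these sequences Algorithm 1 has $m^*=O(\log(KT))$, and Algorithm 2 with $\bar B=2$ has $m^*=O(\log 2K)$.

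### 4.2 Evaluation on Efficacy

The product of $B$ and a logarithm is necessary for every learner.

**Proposition 2.** *Let $a,g,h$ be positive integers with $g\le K$ and $d\ge a2^h$. For every learner there are a sequence of length $T=ag(2^h-1)$ and a consistent comparator with $U=4a$ and $B\le4ag$ such that $\mathbb E[m^*]\ge agh/2$. For a deterministic learner one can force $m=N+agh$.*

*Proof.* In each of $g$ tasks, run $a$ knockout tournaments on disjoint sets of $2^h$ basis vectors. A match between $e_i$, from the left bracket, and $e_j$, from the right, is the triplet $(e_1,e_i,e_j)$. The label $+1$ means that $e_i$ advances.

Set $W^k=2\sum_ie_1e_i^\top$, summed over the champions of task $k$, and $W^k=0$ for unused tasks. Then $U=4a$ and $B\le\sum_k\|W^k\|^2=4ag$. The $agh$ matches played by champions have margin 1. All other matches have margin 0.

Against a deterministic learner, choose each label opposite to the prediction. In general, choose the labels by independent fair coins. Each match is then a mistake with probability $1/2$. Whether it lies on a champion's path depends only on later coins, and so is independent of that mistake. Hence $\mathbb E[m^*]=agh/2$, and some fixed outcome of the coins attains at least this value. ∎

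For $2^h\ge aK$, $d=a2^h$ and $\bar B=4ag$, the logarithms in Theorems 1 and 2 are $O(h)$. Both theorems are therefore tight up to a factor $O(U)$. In particular, they are tight up to a constant when each task has bounded norm, for any number of tasks.

The factor $U$ can be removed in exponential time, by a routine combination of expert enumeration [Ben-David et al., 2009] and specialists [Freund et al., 1997]. We include the argument as a benchmark. Suppose that $T$ and $B$ are known, and take $w$ from (6) with $I=[K]$.

Start from $\hat w=0$. In round $t$, while $|\langle w-\hat w,\psi_t\rangle|>1/4$, add $\pm\psi_t/4$ to $\hat w$, with the sign of this inner product. Each correction lowers $\|w-\hat w\|^2$ by at least $1/16$. So the rounds and signs of the corrections form one of at most $(2T+1)^{32B}$ lists.

Each list defines an expert. It votes $\mathrm{sign}\langle\hat w,\psi_t\rangle$ if $|\langle\hat w,\psi_t\rangle|\ge3/4$, and votes $0$ otherwise. Start with unit weights and predict by weighted majority. After a mistake, multiply each weight by $1+y_t\cdot\text{vote}$. The total weight never grows. The weight of the correct list never falls, and it doubles at every clear mistake. Hence $m^*\le32B\log_2(2T+1)$.

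### 4.3 Evaluation on Efficiency

For $K=1$ we have $B=U$. Up to logarithms, Algorithm 1 then makes $U^2$ clear mistakes, while enumeration makes $U$. We show that an efficient learner with exponent below $4/3$ would solve a testing problem on which all low-degree polynomials fail. Such a failure is standard evidence of computational hardness [Kunisky et al., 2019], but it is not a proof of hardness. The construction uses a hidden direction, as in [Diakonikolas et al., 2017], and the calculation follows the method of Mao and Wein [2021].

**Proposition 3.** *Fix $\varepsilon\in(0,1/3)$. There are distributions $\mathbb P_p$ and $\mathbb Q_p$ on $\mathrm{poly}(p)$ real variables such that, as $p\to\infty$:*

1. *Every polynomial $F$ of degree at most $p^{\varepsilon/4}$ has $|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le o(1)\sqrt{\mathrm{Var}_{\mathbb Q}F}$.*
2. *Suppose that a polynomial-time learner for $K=1$ has $\mathbb E[m^*]\le(1+U)^{4/3-\varepsilon}\,\mathrm{polylog}(Td)$ for all sequences and consistent comparators. Then a polynomial-time test distinguishes $\mathbb P_p$ from $\mathbb Q_p$ with advantage $1/2-o(1)$.*

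*Proof.* Put $\delta=\varepsilon/4$, $a=\lfloor p^{1/8-\delta}\rfloor$, $T=pa^2$ and $\Delta=p^\delta$. Under $\mathbb Q$, the vectors $z_0,\dots,z_T\in\mathbb R^p$ are independent standard Gaussians.

Under $\mathbb P$, draw a uniform unit vector $v$. Given $v$, the $z_t$ are independent and standard Gaussian on $v^\perp$, with an independent component

$$\langle v,z_t\rangle=\zeta_t=\sqrt{1-a^{-2}}\,J_t+g_t/a .$$

Here $g_t$ is standard normal and $J_0=a$. For $t\ge1$, independently, $J_t=a$ with probability $1/(1+a^2)$, and $J_t=-1/a$ otherwise.

*Part 1.* Let $h_j$ be the orthonormal Hermite polynomials. The formula $h_j(x)=\mathbb E(x+\mathrm ig)^j/\sqrt{j!}$, with $g$ standard normal, gives

$$|h_j(x)|\le(|x|+\sqrt j)^j/\sqrt{j!}\le(4\max\{1,|x|\})^j .$$

Put $\mu_{t,j}=\mathbb Eh_j(\zeta_t)=(1-a^{-2})^{j/2}\,\mathbb Eh_j(J_t)$. Then $|\mu_{0,j}|\le(4a)^j$. For $t\ge1$, $J_t$ has mean 0 and variance 1. So $\mu_{t,1}=\mu_{t,2}=0$, and $|\mu_{t,j}|\le2(4a)^j/a^2$ for $j\ge3$.

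Given $v$, the degree-$j$ component of the likelihood ratio of $z_t$ is $\mu_{t,j}h_j(\langle v,z_t\rangle)$. For unit vectors $v,v'$,

$$\mathbb E_{\mathbb Q}\big[h_i(\langle v,z_t\rangle)\,h_j(\langle v',z_t\rangle)\big]=\mathbf 1[i=j]\,\langle v,v'\rangle^j .$$

Hence the projection of the full likelihood ratio onto degrees at most $\Delta$ has squared norm

$$\sum_{j_0+\dots+j_T\le\Delta}\mathbb E\big[\langle v,v'\rangle^{j_0+\dots+j_T}\big]\prod_t\mu_{t,j_t}^2 ,$$

where $v'$ is an independent copy of $v$. For $j\le\Delta$ we have $0\le\mathbb E\langle v,v'\rangle^j\le(\Delta/p)^{j/2}$. With $q=16a^2\sqrt{\Delta/p}=o(1)$, the sum is at most

$$\frac1{1-q}\Big(1+\frac{4q^3}{a^4(1-q)}\Big)^T=1+o(1),$$

because $Tq^3/a^4=O(p^{-5\delta/2})$. The constant component contributes 1, so Cauchy–Schwarz proves part 1.

*Part 2.* Draw independent uniform labels $y_t$, and put

$$u_t=\Big(\frac{y_tz_t}{2\sqrt p},\ \frac{e_t}2\Big)\in\mathbb R^{p+T},$$

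replacing $z_t$ by 0 if $\|z_t\|^2>3p$. Consider the triplets $(x,u_t,-u_t)$ for $t\in[T]$, with a fixed unit anchor $x$.

Under $\mathbb P$, with probability $1-o(1/T)$, no replacement occurs, all $|g_t|\le a$, and $\sum_tg_t^2\le2T$. On this event $\sum_t[-\zeta_t]_+^2\le6p$. Take $W=xw^\top$, where

$$w=\frac4a\Big(\sqrt p\,v,\ \big(y_t[-\zeta_t]_+\big)_{t\in[T]}\Big).$$

Then $f_t=2[\zeta_t]_+/a\ge0$ and $U\le112p/a^2$. For large $p$, every round with $J_t=a$ is clear. Since $(3/4+2\delta)(4/3-\varepsilon)<1$, the learner makes $o(p)$ mistakes on these rounds in expectation.

The test picks $\tau\in[T]$ uniformly and runs the first $\tau$ rounds, using $z_0$ in place of $z_\tau$. It reports whether the last prediction is wrong. Under $\mathbb P$, this simulates round $\tau$ conditioned on $J_\tau=a$. The error probability is therefore $o(p)\cdot(1+a^2)/T=o(1)$. Under $\mathbb Q$, the label $y_\tau$ is independent of everything the learner has seen, so the error probability is $1/2$. ∎

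## 5 Conclusion

We strengthened the mistake bound of Hao et al. [2017] so that near-ties cause only logarithmically many errors on clear triplets. The algorithm runs in polynomial time, retains the hinge-loss guarantee, and has horizon-free and active variants. For tasks of bounded norm, its dependence on the task complexity and the horizon is optimal up to a constant.

We have not determined the best dependence on $U$ for efficient learners. We lose a factor $U$ relative to the minimax rate, while Proposition 3 gives evidence only that a factor close to $U^{1/3}$ is needed. It also remains open whether the same guarantee is possible for an efficient learner that always predicts with bilinear similarities.
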